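# On the Optimality of the Online Kernel Sparsification Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the dictionary built by online kernel sparsification with the smallest subspace, chosen in hindsight, that represents the same samples at a slightly finer accuracy. For every bounded kernel and every data source, we show that the expected size of the dictionary is within a constant factor of this optimum at all but an arbitrarily small fraction of the dyadic thresholds. For i.i.d. or shuffled data we give a bound at every threshold, with no boundedness or moment assumption. This bound loses at most a logarithm of the sample size, and no online rule that keeps its dictionary elements can guarantee a better one. We also give sharp bounds on the longest $\alpha$-compatible subsequence, a problem left open by Sun, Gomez and Schmidhuber, and find the exact order of the dictionary size for Matérn and Gaussian kernels.

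## 1. Introduction

Kernel methods become affordable on long data streams when the samples $\phi_1,\dots,\phi_n$, viewed as vectors in a Hilbert space, are projected onto the span of a small *dictionary*. In *online kernel sparsification* (OKS; Engel et al. 2004), an arriving sample joins the dictionary when its squared distance to the current span exceeds a threshold $\alpha$. The size of the final dictionary $\mathcal D_n$ governs both the running time and the variance of the least squares regressor built on it.

Engel et al. (2004) bounded $|\mathcal D_n|$ by a covering number. Sun et al. (2012) treated i.i.d. samples through the eigenvalues $\lambda_i$ of the covariance operator, obtaining the upper bound $n^{1/(1+p)}$ when $\lambda_i\asymp i^{-(1+p)}$. They also asked for tight bounds on $\mathbb E Z_n$, where $Z_n\ge|\mathcal D_n|$ is the length of the longest subsequence that OKS would accept in full.

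Eigenvalues, however, do not determine the size. Let $\sum\lambda_i=1$ and $\alpha<1$, and let $e_i$ be orthonormal. If $\phi=e_i$ with probability $\lambda_i$, the dictionary counts distinct values and grows like $n^{1/(1+p)}$. If $\phi=\sum_i\pm\sqrt{\lambda_i}\,e_i$ with independent fair signs, the covariance is the same, but the support is compact and the dictionary stays bounded. This leaves the following question:

> For a given source of data, what determines the size of the dictionary, and could any other method make do with fewer dimensions?

The answer is given by a Kolmogorov width. Write $\operatorname{res}(\phi\mid A)$ for the squared distance from $\phi$ to the span of $A$, and define

$$M(A,\beta)=\min\{\dim V:\ \operatorname{res}(\psi\mid V)\le\beta\ \text{ for all }\psi\in A\},\qquad W_t(\beta)=\mathbb E\,M(\phi_{1:t},\beta),$$

where $V$ ranges over all subspaces. No method of accuracy $\alpha$, online or offline, uses fewer than $W_n(\alpha)$ dimensions on average. For bounded kernels and any $\varepsilon\in(0,\frac12]$, we prove that

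$$W_n(\alpha)\le\mathbb E|\mathcal D_n|\le\frac{C_\varepsilon}{\eta}\,W_n((1-\varepsilon)\alpha)$$

outside a fraction $\eta$ of the dyadic thresholds (Theorem 2). For i.i.d. or shuffled data, bounded or not, we prove at every threshold that

$$\mathbb E|\mathcal D_n|\le C_\varepsilon\Big(W_n((1-\varepsilon)\alpha)+\sum_{1\le j\le1+\log_2n}W_{\lceil n/2^j\rceil}(2^j\alpha)\Big)$$

(Theorem 3). Each term halves the sample size and doubles the tolerance, so in regular cases the first term dominates. Theorem 4 bounds $\mathbb EZ_n$, and Theorem 5 shows that Theorems 3 and 4 are sharp for every sequence of widths.

The argument has two steps:

1. We bound the length of sequences in which each term is novel given its predecessors. One bound counts the admissible orders of a set. Another splits a regularized Gram determinant into scales.
2. We apply these bounds to OKS, using the counting bound for the large scales and the determinant for the small ones. The boundary between the two moves with time.

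Section 2 carries out the first step and Section 3 the second. Section 4 discusses the assumptions, earlier work, and what remains open.

## 2. The Length of a Compatible Sequence

Throughout, $\mathcal H$ is a separable real Hilbert space, and finite families may contain repetitions. A random sequence is *exchangeable* if its law is invariant under permutations. This covers i.i.d. samples and a fixed data set in uniformly random order.

### 2.1. Counting the Admissible Orders

A *test* is a measurable relation "$x$ is novel given $A$" that ignores the order of $A$ and stays true when members of $A$ are removed. A sequence is *compatible* if each term is novel given its predecessors. Its subsequences are then compatible too. A family is a *star* if each member is novel given all the others. Let $s(A)$ be the largest size of a star contained in $A$.

**Lemma 1** *Put a family $A$ of $N$ items in uniformly random order, and let $Z$ be the length of its longest compatible subsequence. Then $\mathbb EZ\le\frac52\sqrt{Ns(A)}$.*

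**Proof.** Let $s=s(A)$ and take a subfamily $B$ of size $k$. The members of $B$ that are novel given the rest of $B$ form a star, so there are at most $s$ of them. Every compatible ordering of $B$ ends with one of them. By induction, $B$ has at most $s^k$ compatible orderings.

The expected number of compatible subsequences of length $k$ is therefore at most $\binom Nks^k/k!\le(Ns)^k/k!^2$. There are always at least $\binom Zk$ of them, so

$$\mathbb E\,5^Z=\mathbb E\sum_k\binom Zk4^k\le\sum_k\frac{(4Ns)^k}{k!^2}\le e^{4\sqrt{Ns}}.$$

Jensen's inequality and $4/\log5<5/2$ finish the proof. ∎

The square root is necessary when the subsequence is chosen in hindsight. An online rule whose acceptance region only shrinks accepts far less.

**Theorem 1** *Let $x_{1:n}$ be exchangeable, and let $\mathcal R_0\supseteq\mathcal R_1\supseteq\cdots$ be sets such that $\mathcal R_t$ is determined measurably by $x_{1:t}$. Call $x_t$ a hit if $x_t\in\mathcal R_{t-1}$. If the hits always form a compatible sequence, then for $t\le n$,*

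$$\mathbb P[x_t\text{ is a hit}]\le\frac{25\,\mathbb E\,s(x_{1:t})}{t}.$$

**Proof.** Denote the left side by $p_t$, and put $s_t=\mathbb E\,s(x_{1:t})$, which is nondecreasing. By exchangeability,

$$p_{t+1}\le\mathbb P[x_{t+1}\in\mathcal R_{t-1}]=p_t.$$

A single hit is a star, so $p_2\le p_1\le s_1$. This settles $t\le2$.

For $t\ge3$, put $u=\lfloor t/2\rfloor$ and $w=t-u$. Let $N$ be the number of items among $x_{u+1:t}$ that lie in $\mathcal R_u$, so that $\mathbb EN=wp_{u+1}$. The hits among $x_{u+1:t}$ form a compatible subsequence of these $N$ items. Permuting $x_{u+1:t}$ at random preserves the joint law and leaves $\mathcal R_u$, $N$ and $s(x_{1:t})$ unchanged. Lemma 1 and the Cauchy–Schwarz inequality thus give

$$wp_t\le\sum_{i=u+1}^tp_i\le\tfrac52\,\mathbb E\sqrt{Ns(x_{1:t})}\le\tfrac52\sqrt{wp_{u+1}s_t}.$$

Since $t/2\le u+1<t$, induction gives $p_{u+1}\le50s_t/t$. With $w\ge t/2$ we obtain $p_t^2\le625s_t^2/t^2$. ∎

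### 2.2. Splitting the Gram Determinant into Scales

For a finite family $A$ in $\mathcal H$, let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $S_A=\sum_{\psi\in A}\psi\otimes\psi$. For $\rho>0$ define

$$\tau_\rho(\phi\mid A)=\langle\phi,(S_A+\rho I)^{-1}\phi\rangle,\qquad L_\rho(A)=\sum_i\log(1+\sigma_i/\rho).$$

Thus $L_\rho(A)=\log\det(I+G_A/\rho)$, where $G_A$ is the Gram matrix.

**Lemma 2** *The following hold.*

*a) $\tau_\rho(\phi\mid A)$ does not increase as $A$ grows, and $\tau_\rho(\phi\mid A)\ge\operatorname{res}(\phi\mid A)/\rho$.*

*b) $L_\rho(A\cup\{\phi\})-L_\rho(A)=\log(1+\tau_\rho(\phi\mid A))$.*

*c) $\sum_{i>M(A,\beta)}\sigma_i\le\beta|A|$.*

*d) For $\rho<\rho'$, the difference $L_\rho(A)-L_{\rho'}(A)$ does not decrease as $A$ grows, and is at most $M(A,\beta)\log(\rho'/\rho)+\beta|A|/\rho$.*

**Proof.** For a), inversion reverses the operator order, and $(S_A+\rho I)^{-1}$ acts as $1/\rho$ on the orthogonal complement of $A$. Part b) is the matrix determinant lemma. For c), Ky Fan's principle gives $\sum_{i>\dim V}\sigma_i\le\sum_{\psi\in A}\operatorname{res}(\psi\mid V)$ for every $V$.

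For d), the function $f(\sigma)=\log(1+\sigma/\rho)-\log(1+\sigma/\rho')$ is increasing, and each $\sigma_i$ is nondecreasing in $A$. Use $f\le\log(\rho'/\rho)$ on the first $M(A,\beta)$ eigenvalues. On the rest, use $f(\sigma)\le\sigma/\rho$ and c). ∎

Fix $\alpha>0$ and $\varepsilon\in(0,\frac12]$, and set

$$\delta=\frac{\varepsilon^2}8,\qquad\beta_0=(1-\varepsilon)\alpha,\quad\rho_0=\frac{2\alpha}\varepsilon,\qquad\beta_j=2^j\alpha,\quad\rho_j=\frac{2\cdot4^j\alpha}\delta\quad(j\ge1).$$

Then

$$\beta_0/\rho_0=\varepsilon/2-4\delta,\qquad\beta_j/\rho_j=2^{-j-1}\delta\quad(j\ge1).\tag{1}$$

*Test $0$* is the OKS test $\operatorname{res}(\phi\mid A)>\alpha$. Following Sun et al. (2012), we call its compatible sequences *$\alpha$-compatible*. For $j\ge1$, *test $j$* is $\tau_{\rho_j}(\phi\mid A)>\delta$.

**Lemma 3** *For every $j\ge0$, a star $A$ for test $j$ satisfies $|A|\le16\varepsilon^{-2}M(A,\beta_j)$.*

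**Proof.** Each $\psi\in A$ has $\tau_{\rho_j}(\psi\mid A\setminus\{\psi\})>\theta$, where $\theta=\varepsilon/2$ for $j=0$ (by Lemma 2a) and $\theta=\delta$ otherwise. The Sherman–Morrison formula gives $\tau_{\rho_j}(\psi\mid A)>\theta/(1+\theta)$. Summing over $\psi$ and using Lemma 2c,

$$\frac{\theta|A|}{1+\theta}\le\sum_i\frac{\sigma_i}{\sigma_i+\rho_j}\le M(A,\beta_j)+\frac{\beta_j}{\rho_j}|A|.$$

By (1), $\theta/(1+\theta)-\beta_j/\rho_j\ge\delta/2$ in both cases. ∎

The next lemma allows each term of a sequence its own boundary between large and small scales.

**Lemma 4** *Let $\psi_{1:\ell}$ be $\alpha$-compatible, with integer labels $J(1)\ge\cdots\ge J(\ell)\ge1$. Let $Y$ be the number of $i$ such that $\psi_i$ is novel for test $J(i)$ given $\psi_{1:i-1}$. Put $A_j=\{\psi_i:J(i)>j\}$. Then*

$$\ell\le\frac3\varepsilon\,Y+\frac{12}{\varepsilon^3}\sum_{j\ge0}M(A_j,\beta_j).$$

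**Proof.** Let $\Delta_{ij}\ge0$ be the increase in $L_{\rho_j}-L_{\rho_{j+1}}$ when $\psi_i$ is added to $\psi_{1:i-1}$. If $i$ is not counted by $Y$, then Lemma 2a and 2b give

$$\sum_{j<J(i)}\Delta_{ij}\ge\log(1+\varepsilon/2)-\log(1+\delta)\ge\varepsilon/2-2\delta.$$

Each $A_j$ is an initial segment, so summing over $i$ yields

$$(\ell-Y)(\varepsilon/2-2\delta)\le\sum_{j\ge0}\big(L_{\rho_j}(A_j)-L_{\rho_{j+1}}(A_j)\big).$$

We have $\rho_{j+1}/\rho_j\le32/\varepsilon$. By Lemma 2d and (1), the right side is at most

$$\log(32/\varepsilon)\sum_{j\ge0}M(A_j,\beta_j)+\ell\,(\varepsilon/2-7\delta/2).$$

Hence $\frac32\delta\ell\le\frac\varepsilon2Y+\log(32/\varepsilon)\sum_jM(A_j,\beta_j)$. The claim follows because $\varepsilon\log(32/\varepsilon)<2.1$. ∎

Comparing with widths at a much finer accuracy gains a factor.

**Lemma 5** *If $A=\psi_{1:\ell}$ is $\alpha$-compatible and $u\ge3$ is an integer, then $\ell\le\frac7u\sum_{j\ge0}M(A,2^{j-u}\alpha)$.*

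**Proof.** Put $\beta=2^{-u}\alpha$ and $r_j=2\cdot4^j\beta$. Apply Lemma 2d to $L_{r_j}-L_{r_{j+1}}$ with accuracy $2^j\beta$, and sum over $j\ge0$. Together with Lemma 2a and 2b, this gives

$$\ell\log(1+2^{u-1})\le L_{r_0}(A)\le\log4\sum_{j\ge0}M(A,2^j\beta)+\ell.$$

Finally, $\log(1+2^{u-1})-1\ge u/5$ for $u\ge3$, and $5\log4<7$. ∎

## 3. Comparing the Dictionary with the Best Subspace

The dictionary is $\alpha$-compatible, and its span represents every sample within squared error $\alpha$. Therefore

$$M(\phi_{1:n},\alpha)\le|\mathcal D_n|\le Z_n.\tag{2}$$

For i.i.d. samples from $P$, the widths can be replaced by a quantity read directly from $P$:

$$K_t(\beta)=\inf_V\big\{\dim V+t\,P[\operatorname{res}(\phi\mid V)>\beta]\big\}.$$

Adding the poorly represented samples to $V$ shows that $W_t\le K_t$. The acceptance probability of OKS is nonincreasing, so at time $n+1$ it is at most $\mathbb E|\mathcal D_n|/n$. Taking $V=\operatorname{span}\mathcal D_n$ then gives

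$$\tfrac12K_n(\alpha)\le\mathbb E|\mathcal D_n|.\tag{3}$$

### 3.1. A Constant Factor at Most Thresholds

**Theorem 2** *Let $\phi_{1:n}$ be random vectors in the unit ball of $\mathcal H$, with arbitrary dependence. Let $\eta\in(0,1)$ and $X\in\mathbb N$. For all but at most $\eta X$ of the thresholds $\alpha\in\{2^{-1},\dots,2^{-X}\}$,*

$$W_n(\alpha)\le\mathbb E|\mathcal D_n|\le\mathbb EZ_n\le\frac{216}{\eta\,\varepsilon^3}\,W_n((1-\varepsilon)\alpha).$$

**Proof.** By (2), only the last inequality needs proof. Put $R=6/\eta$, $w_x=W_n(2^{-x})$ and $F_x=w_1+\cdots+w_x$. The sequence $w_x$ is nondecreasing, and $W_n(\beta)=0$ for $\beta\ge1$. Let $\alpha=2^{-x}$.

Suppose first that $F_x\le2Rw_x$. Apply Lemma 4 to a longest $\alpha$-compatible subsequence, with a constant label $J$ so large that $1/\rho_J\le\delta$. Then $Y=0$, and

$$\mathbb EZ_n\le12\varepsilon^{-3}(W_n(\beta_0)+F_x)\le36R\varepsilon^{-3}W_n(\beta_0),$$

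as required.

Otherwise $q=F_x/w_x$ lies in $(2R,x]$. Put $u=\lceil q/R\rceil$, so that $3\le u\le3q/(2R)$. If $F_{x+u}\le2F_x$, Lemma 5 gives

$$\mathbb EZ_n\le7F_{x+u}/u\le14Rw_x,$$

which is also enough. Call $x$ *bad* in the remaining case, where $q>2R$ and $F_{x+u}>2F_x$.

To count the bad indices, let $I_i=\{1\le x\le X:2^i\le F_x<2^{i+1}\}$ for $i\in\mathbb Z$. Suppose $x$ is the smallest bad index in $I_i$. Since $F_{x+u}>2^{i+1}$, the set $I_i$ contains at most $u$ bad indices. On the other hand, every integer $x'\in[x-q/2,x]$ satisfies

$$F_{x'}\ge F_x-(x-x')w_x\ge F_x/2,$$

so $|I_{i-1}|+|I_i|\ge q/2$. Thus $I_i$ contains at most $\frac3R(|I_{i-1}|+|I_i|)$ bad indices. Summing over $i$ gives at most $6X/R=\eta X$. ∎

**Remark 1** *The excluded thresholds depend only on the function $W_n$. For a fixed data set, the bound therefore holds for all orders of presentation at once. The theorem also covers dependent data, such as trajectories in reinforcement learning.*

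### 3.2. A Bound at Every Threshold

We now drop boundedness and use the randomness of the order. Let $n_j=\lceil n/2^j\rceil$ and $J_n=1+\lfloor\log_2n\rfloor$, so that $n_j\le2n/2^j$ for $j\le J_n$. In this subsection $C$ is an absolute constant.

**Theorem 3** *Let $\phi_{1:n}$ be exchangeable. For every $\alpha>0$ and $t\le n$,*

$$\mathbb P[\phi_t\text{ is accepted}]\le\frac{400}{\varepsilon^2}\,\frac{W_t(\beta_0)}t,\qquad\mathbb E|\mathcal D_n|\le\frac C{\varepsilon^3}\sum_{j=0}^{J_n}W_{n_j}(\beta_j).$$

**Proof.** Fix $j\ge0$. Let $\mathcal R_t$ be the set of vectors that are novel given $\mathcal D_t$ for both test $0$ and test $j$. These sets shrink with $t$. Every hit enters the dictionary, so the hits are compatible for test $j$. Theorem 1 and Lemma 3 give

$$\mathbb P[\phi_t\in\mathcal R_{t-1}]\le400\,\varepsilon^{-2}W_t(\beta_j)/t.\tag{4}$$

The case $j=0$ is the first claim.

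For the second, apply Lemma 4 to the dictionary, giving label $j$ to a sample accepted at a time $t\in(n/2^j,n/2^{j-1}]$. The labels lie in $\{1,\dots,J_n\}$. Since $A_j\subseteq\phi_{1:n_j}$, we have $\mathbb EM(A_j,\beta_j)\le W_{n_j}(\beta_j)$.

It remains to bound $\mathbb EY$. The function $M(\cdot,\beta)$ is subadditive under unions. In the $j$-th window $t\le2n_j$, so exchangeability gives $W_t(\beta_j)\le2W_{n_j}(\beta_j)$. The sum of $1/t$ over a window is at most $1$. Summing (4) over each window with its own $j$,

$$\mathbb EY\le800\,\varepsilon^{-2}\sum_{j=1}^{J_n}W_{n_j}(\beta_j).$$

Substituting into Lemma 4 completes the proof. ∎

**Corollary 1** *If $\phi_{1:n}$ is exchangeable and $W_n((1-\varepsilon)\alpha)\le m$, where $0<m\le n$, then*

$$\mathbb E|\mathcal D_n|\le400\,\varepsilon^{-2}\,m\log(en/m).$$

**Proof.** Sum the first bound of Theorem 3, using $W_t(\beta_0)/t\le\min(1,m/t)$ and $\int_0^n\min(1,m/t)\,dt=m\log(en/m)$. ∎

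No norm or condition number enters this bound. The same tools control $Z_n$.

**Theorem 4** *If $\phi_{1:n}$ is exchangeable, then*

$$\mathbb EZ_n\le\frac C{\varepsilon^3}\,\inf_{J\ge0}\Big\{\sum_{j<J}W_n(\beta_j)+\sqrt{nW_n(\beta_J)}\Big\}.$$

**Proof.** By Lemmas 1 and 3 and Jensen's inequality, the longest subsequence of $\phi_{1:n}$ compatible for test $J$ has expected length at most $10\varepsilon^{-1}\sqrt{nW_n(\beta_J)}$. This settles $J=0$. For $J\ge1$, apply Lemma 4 to a longest $\alpha$-compatible subsequence, with constant label $J$. The terms counted by $Y$ are compatible for test $J$, so the same estimate bounds $\mathbb EY$. ∎

### 3.3. Matching Lower Bounds

By an *online rule* we mean any procedure that adds observed samples to a dictionary, never removes them, and represents each sample within squared error $\alpha$ before the next one arrives. It may be randomized and may know the distribution.

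**Theorem 5** *Let $n\ge k_0\ge k_1\ge\cdots$ be integers that are eventually zero, with $k_0\ge1$. In each part below there is a distribution with $K_t(\beta_j)\le k_j$ for all $t$ and $j$, whose i.i.d. samples have the stated property.*

*a) If $k_j\le n_j$ for $j\le J_n$ and $k_j=0$ afterwards, every online rule keeps at least $\frac1{60}\sum_jk_j$ of the first $n$ samples on average.*

*b) $\mathbb EZ_n\ge\frac19\inf_J\big\{\sum_{j<J}k_j+\sqrt{nk_J}\big\}$.*

**Proof.** A *ladder* of height $g$ consists of the *rungs*

$$a_r=\sqrt{2^{r-1}\alpha}\;e_0+\sqrt{\alpha/2}\;e_r,\qquad r=1,\dots,g,$$

with $e_0,\dots,e_g$ orthonormal. Each rung has residual $\alpha/2\le\beta_0$ given the axis $e_0$, and $\|a_r\|^2\le2^r\alpha$. Solving the least squares problem gives

$$\operatorname{res}(a_r\mid a_{1:r-1})=\frac\alpha2\Big(1+\frac{2^{r-1}}{2^{r-1}-1/2}\Big)>\alpha.\tag{5}$$

For $1\le i\le k_0$ let $h_i=|\{j:k_j\ge i\}|$, so that $\sum_ih_i=\sum_jk_j$. Take mutually orthogonal ladders of heights $g_i\le h_i$. The axes of the first $k_j$ ladders represent all rungs within $\beta_j$, because the other ladders have height at most $j$. Hence every distribution on these ladders and the zero vector has $K_t(\beta_j)\le k_j$. In both constructions, unused probability goes to zero.

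a) Let $g_i=\lceil h_i/2\rceil$, and give rung $r$ of ladder $i$ probability $2^{g_i-r}/(14n)$. This is possible because

$$\sum_i2^{g_i}\le\sum_jk_j2^{1+j/2}\le4n\sum_{j\ge0}2^{-j/2}<14n.$$

With probability at least $1-e^{-1/14}$, some rung of ladder $i$ with index at least $r$ appears. Given this, the first such rung is rung $r$ with probability at least $1/2$. In that event, (5) shows that its residual given all earlier samples exceeds $\alpha$, so every online rule keeps it. The expected size is thus at least $\sum_ig_i/30\ge\sum_jk_j/60$.

b) Let $H$ be the largest integer in $[1,h_1]$ with $\sum_i\min(h_i,H)^2\le n$. Put $g_i=\min(h_i,H)$ and $T=\sum_ig_i=\sum_{j<H}k_j$. Give each rung of ladder $i$ probability $g_i/n$.

For each $i$, take $g_i$ consecutive time blocks of length $\lfloor n/g_i\rfloor$. Select one copy of rung $r$ from block $r$ whenever there is one, which happens with probability at least $1-e^{-1/2}>1/3$. By (5) and orthogonality, the selected samples are $\alpha$-compatible. Hence $\mathbb EZ_n\ge T/3$.

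If $H=h_1$, then $k_H=0$. Otherwise maximality gives $n<4\sum_ig_i^2\le4HT$, while $k_H\le T/H$. In both cases $\sqrt{nk_H}\le2T$, so the infimum is at most $3T$. ∎

Thus, among online rules, OKS has the best possible guarantee for every sequence of widths, up to a constant factor.

### 3.4. Explicit Rates

In this subsection the samples are i.i.d. and $\varepsilon=\frac12$.

**Corollary 2** *Let $q,s>0$. Suppose that for each $m\ge0$, some subspace $V_m$ of dimension at most $m$ has $\mathbb E\operatorname{res}(\phi\mid V_m)^{q/2}\le B(m+1)^{-qs}$. Then*

$$\mathbb E|\mathcal D_n|\le C_{q,s}\,(nB\alpha^{-q/2})^{1/(1+qs)}.$$

**Proof.** Put $z=(tB\beta^{-q/2})^{1/(1+qs)}$. Markov's inequality with $m=\lfloor z\rfloor$ gives $K_t(\beta)\le2z$. The sum in Theorem 3 is then bounded by a geometric series. ∎

The case $q=2$, $s=p/2$ is the rate of Sun et al. (2012). Higher moments lower the exponent of $n$, and $q<2$ covers distributions that have no covariance operator.

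For the standard kernels we obtain both sides, jointly in $n$ and $\alpha$.

**Corollary 3** *Let $\phi_t=\phi(x_t)$ with $x_t\in\mathbb R^d$. There is $\alpha_0>0$ such that the following hold for $\alpha\le\alpha_0$, with all constants independent of $n$ and $\alpha$.*

*a) For the normalized Matérn kernel, with spectral density proportional to $(1+|\omega|^2)^{-\nu-d/2}$, $\nu>0$, and any input density $\mu$ that is a nonincreasing function of $|x|$,*

$$\mathbb E|\mathcal D_n|\asymp\int\min\big\{n\mu(x),\ \alpha^{-d/(2\nu)}\big\}\,dx.$$

*b) For the kernel $e^{-|x-x'|^2/2}$, standard normal inputs and $n\ge1/\alpha$,*

$$\mathbb E|\mathcal D_n|\asymp\big(\log n\cdot\log(1/\alpha)\big)^{d/2}.$$

**Proof.** Partition $\mathbb R^d$ into grid cubes $Q$ of side $h$, and let $N(t,h)=\sum_Q\min\{1,t\,\mathbb P[x_1\in Q]\}$. The expected number of cubes occupied by $t$ inputs lies between $N(t,h)/2$ and $N(t,h)$. At least a fraction $2^{-d}$ of the occupied cubes are at mutual distance at least $h$. Suppose every $h$-separated set of inputs is a star for the OKS test with threshold $2\alpha$. Then Lemma 3 at that threshold and (2) give

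$$\mathbb E|\mathcal D_n|\gtrsim N(n,h).\tag{6}$$

a) Let $I(t,h)=\int\min\{t\mu,h^{-d}\}$. We first check that $N(t,h)\asymp I(t,h)$ for $t\ge1$ and $h\le1$. Concavity gives $N\ge I$. If a cube is at distance at least $h\sqrt d$ from the origin, then $\mu(x')\le\mu(x/2)$ for all $x,x'$ in it. Such cubes contribute at most $2^dI$ to $N$. There are $O(1)$ other cubes, and $I\ge\int\min\{\mu,1\}>0$.

The RKHS is the Sobolev space of order $\nu+d/2$. A smooth bump of height $1$ and radius $h$ has squared norm $O(h^{-2\nu})$. Hence each member of an $h$-separated set has residual at least $ch^{2\nu}$ given the others. Taking $ch^{2\nu}=3\alpha$ in (6) proves the lower bound.

For the upper bound, fix an integer $r>\nu$. On a cube of side $h$, take a scaled copy of a fixed interpolation scheme for polynomials of degree below $r$, with nodes $z_i$ and Lagrange functions $l_i$. For $x$ in the cube, Taylor's theorem gives $|e^{\mathrm i\omega\cdot x}-\sum_il_i(x)e^{\mathrm i\omega\cdot z_i}|\lesssim\min\{1,(h|\omega|)^r\}$. Therefore

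$$\Big\|\phi(x)-\sum_il_i(x)\phi(z_i)\Big\|^2\lesssim\int\min\{1,(h|\omega|)^{2r}\}\,|\omega|^{-2\nu-d}\,d\omega\lesssim h^{2\nu}.$$

Each occupied cube thus needs $O(1)$ dimensions, and $W_t(\beta)\lesssim\int\min\{t\mu,\beta^{-d/(2\nu)}\}$ for $\beta<1$. For $\beta\ge1$ the width is zero. The $j$-th term in Theorem 3 is therefore at most a constant times $2^{-j\min\{1,d/(2\nu)\}}$ times the claimed integral. Summing gives the upper bound.

b) Put $r^2=\log(1/\alpha)\le\log n$. For $h\le1$, the Gaussian Gram matrix of an $h$-separated set has smallest eigenvalue at least $c_de^{-C_d/h^2}$ (Wendland, 2005, Chapter 12). This also bounds from below the residual of each member given the others. So (6) applies with $h=\sqrt{2C_d}/r$. Each cube inside the ball of radius $\sqrt{\log n}$ has probability at least $1/n$, once $\alpha_0$ is small. There are $\gtrsim(r\sqrt{\log n})^d$ such cubes, which proves the lower bound.

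Lemma 5 with $u=\lceil\log_2(1/\alpha)\rceil$ has at most $2u$ nonzero terms, so $\mathbb E|\mathcal D_n|\le14K_n(\alpha^2/2)$. Consider a cube of side $r$ with center $z$. In a suitable orthonormal basis, $\phi(x)$ has coordinates $e^{-|x-z|^2/2}(x-z)^a/\sqrt{a!}$, indexed by multi-indices $a$. The coordinates with $|a|>q$ have squared norm

$$\mathbb P[\mathrm{Poisson}(|x-z|^2)>q]\le e^{2|x-z|^2-q}.$$

On the cube, this is at most $\alpha^2/2$ for $q=(d+3)r^2$. Each such cube therefore needs $O(r^{2d})$ dimensions. A union of $O((\sqrt{\log n}/r)^d)$ of them has probability at least $1-1/n$, which gives the upper bound. ∎

**Remark 2** *Put $m=\alpha^{-d/(2\nu)}$ in a), and let $n\ge m$. The size is of order $m$ for uniform inputs on a ball, $m\log^{d/2}(en/m)$ for normal inputs, and $m(n/m)^{d/(d+a)}$ when $\mu(x)\asymp(1+|x|)^{-d-a}$. In b), with $d=1$ and fixed $\alpha$, the eigenvalue bound is $O(\log n)$, whereas the true order is $\sqrt{\log n}$.*

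Finally, consider regression. Let $y_t=f(\phi_t)+\xi_t$, where, given the samples, the $\xi_t$ are centered and uncorrelated with variance $\sigma^2>0$. Let $\hat w$ be the least squares fit over $\operatorname{span}\mathcal D_n$, and define the in-sample risk

$$\mathcal E_n=\mathbb E\,\frac1n\sum_t\big(\langle\hat w,\phi_t\rangle-f(\phi_t)\big)^2.$$

**Corollary 4** *With $\kappa=K_n(\alpha/2)/n$ and $0\log(e/0)=0$,*

$$\frac{\sigma^2K_n(\alpha)}{2n}\le\mathcal E_n\le\inf_{w\in\mathcal H}\Big(\|f-\langle w,\cdot\rangle\|_{L^2(P)}+\sqrt\alpha\,\|w\|\Big)^2+1600\,\sigma^2\kappa\log\frac e\kappa.$$

**Proof.** The fitted values are the projection of $y$ onto a subspace of dimension $|\mathcal D_n|$, so the variance term equals $\sigma^2\mathbb E|\mathcal D_n|/n$. Bound it by (3) and Corollary 1. For the bias, projecting any $w$ onto $\operatorname{span}\mathcal D_n$ changes each $\langle w,\phi_t\rangle$ by at most $\sqrt\alpha\|w\|$. ∎

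Suppose $\alpha_n\to0$ and $f$ is an $L^2(P)$ limit of linear functions. Then $K_n(\alpha_n/2)=o(n)$ is sufficient for $\mathcal E_n\to0$, and $K_n(\alpha_n)=o(n)$ is necessary.

## 4. Discussion

The results show that a single pass with a fixed threshold usually needs, up to a constant factor, no more dimensions than the best subspace chosen in hindsight. We comment on a) the assumptions, b) the closest earlier work, and c) the remaining gaps.

### 4.1. On the Assumptions

The slack $\varepsilon$ cannot be dropped from Theorem 3. The vectors $e_0+\sqrt\alpha\,e_i$, $i=1,\dots,n$, have residual exactly $\alpha$ given one line, yet OKS accepts all of them in any order.

Random order is also needed there. A ladder of height $n$ has width $1$ at accuracy $\alpha/2$. It is accepted entirely when presented from the bottom up, whereas shuffling leaves $O(\log n)$ elements on average.

### 4.2. Comparison with Earlier Work

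Comparing selected samples with Kolmogorov widths is standard for offline greedy selection from a bounded set (Binev et al., 2011; DeVore et al., 2013). Without a decay assumption, the recent comparisons of Neumayer et al. (2026) for greedy points pay a logarithmic oversampling factor or pass to the square root of the width. Neumayer and Ullrich (2026) give a sharp comparison for points that maximize the Gram determinant. These methods search the whole set, while OKS sees each sample once.

For streams, log-determinant potentials give bounds containing the logarithm of a condition number (Cohen et al., 2016; Woodruff and Yasuda, 2022; Esfandiari et al., 2024). Lemmas 2 and 5 are versions of these arguments and of the determinant argument of DeVore et al. (2013). Lemma 3 uses the familiar bound on a sum of ridge leverage scores (Cohen et al., 2017). The count of bad thresholds is in the spirit of Borel's growth lemma. Leverage score sampling is a different selection rule, for which sequential and random-order guarantees are known (Calandriello et al., 2016; Gohda and Kakimura, 2019).

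Stars are modeled on the star number of Hanneke and Yang (2015), and compatible sequences resemble the eluder sequences of Russo and Van Roy (2013). Lemma 1 extends the classical first-moment bound for increasing subsequences (Hammersley, 1972).

Bounds of order $s/t$ usually come from backward analysis (Gärtner and Welzl, 2001). That argument needs the current state to be independent of the order of the past, which fails for OKS. The halving recursion in Theorem 1 follows an idea that Hanneke (2016) used for monotone learning rules. We combine it with Lemma 1 in place of a VC or compression bound. To our knowledge, Theorems 1–5 are new.

### 4.3. On the Remaining Gaps

Theorem 5 establishes sharpness for every sequence of widths. We do not have a formula accurate up to constants for every individual distribution at every threshold, and a logarithmic gap can remain at the exceptional ones. We have not optimized the constants or the powers of $\varepsilon$. It would also be useful to know which mixing conditions can replace exchangeability in Theorem 3.
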